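# Ridge Regularization Cannot Uniformly Improve on Least Squares in Bivariate VAR Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a Gaussian regression with three or more coefficients and a fixed design, data-driven shrinkage lowers the risk of least squares at every parameter value. A bivariate VAR($p$) has $4p\ge 4$ coefficients, and simulations show sizable gains from ridge regularization in this model when the penalty is set by an oracle. I ask whether a feasible tuning rule can keep some of these gains without ever losing. The answer is negative for every lag order. Once the sample size exceeds a threshold that depends only on $p$, least squares is exactly admissible in the Gaussian bivariate VAR, both for fitting and for one-step forecasting. A counterpart holds when the model is known to be stable: an estimator that never loses at order $T^{-2}$ cannot gain at that order. Both results follow from a volume bound and a growth bound for $2\times2$ lag polynomials with bounded determinant.

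**Keywords:** ridge regression, vector autoregression, admissibility, Stein effect, forecasting.

## 1 Introduction

Shrinkage is routine in the estimation of vector autoregressions (VARs), and two results from regression theory support it. Hoerl and Kennard (1970) show that at each parameter value some ridge penalty improves on least squares. Stein (1956) and James and Stein (1961) show that, with at least three coefficients, the amount of shrinkage can be chosen from the data so that the improvement holds everywhere. Strawderman (1978) obtains ridge rules with the latter property. All of these results treat the regressors as fixed. In a VAR, the law of the regressors depends on the coefficients being estimated.

Ballarin (2021) develops the ridge regularized least squares (RLS) estimator for VARs, with general centering and with lag-adapted penalties chosen by cross-validation. His Supplementary Appendix C considers whether ridge has a uniform advantage over least squares, and explores this with an oracle penalty. In the bivariate design of Kilian (1998) the oracle lowers the average estimation error by roughly 7 to 15 percent. With 15 or 50 series the gain is below one percent.

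The bivariate model thus looks like the most favorable case, and it has more coefficients than the Stein effect requires. This suggests the question studied here: *is there a feasible ridge rule for the bivariate VAR that is sometimes better than least squares and never worse?*

I show that there is none, and that no other estimator has this property either.

First, I prove that least squares is admissible in finite samples, for every lag order $p$ and every $T\ge T_0(p)$ (Theorem 1). The result covers in-sample loss and the loss from forecasting the next observation. For $p=1$ it also covers squared coefficient error.

Second, I restrict the parameter space to stable models and prove second-order admissibility against arbitrary sequences of estimators (Theorem 2). A ridge rule with a fixed center must lose at order $T^{-2}$ on some stable models unless its *unscaled* penalty vanishes.

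The intuition is that uniform improvement needs a parameter space that is large at infinity, in the sense in which $\mathbb R^3$ is large and $\mathbb R^2$ is not (Brown, 1971). Large explosive roots are estimated very precisely, so they contribute little. Bivariate models with bounded roots form an unbounded set, but that set turns out to be too thin, however many lags are included.

**Related Literature.** Baranchik (1973) extends the Stein effect to regressions with an independent Gaussian design. Hansen (2016) establishes shrinkage gains for parametric models in $T^{-1/2}$-neighborhoods of the shrinkage target. González-Casasús and Schorfheide (2026) tune VAR shrinkage by risk estimation in a related local framework. Such local gains are compatible with the results below, which say that they are paid for elsewhere. Hansen (2014) reports numerical gains, under a minimax criterion, in the local-to-unity limit of a univariate AR(1).

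The closest decision-theoretic work on autoregressions is that of Tanaka and Komaki (2008) and Oda and Komaki (2020). They construct superharmonic priors for univariate processes that asymptotically improve Bayesian spectral estimates. To my knowledge, the admissibility of least squares in the bivariate VAR has not been settled for any lag order, either exactly or at second order.

The statistical tools I use are classical. The method is that of Blyth (1951), in the gradient form of Brown (1971) and Brown and Hwang (1982). Its second-order version goes back to Levit (1980) and Ghosh and Sinha (1981). Integration by parts in the parameter, which handles dependent regressors, is the device of Woodroofe (1989). The new work lies in constructing the priors.

**Outline.** Section 2 introduces the model and states the finite-sample result. Section 3 treats stable models. Section 4 states the two geometric results behind both theorems. Section 5 concludes, and Section 6 contains all proofs.

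## 2 Ridge and Least Squares in Bivariate VARs

**Notation.** Let $y_t\in\mathbb R^2$ follow
$$y_t=A_1y_{t-1}+\dots+A_py_{t-p}+u_t,\qquad t=1,\dots,T.$$
Put $n=2p$, $B=(A_1,\dots,A_p)\in\mathbb R^{2\times n}$ and $Y_t=(y_t',\dots,y_{t-p+1}')'$. The companion form is $Y_t=FY_{t-1}+Eu_t$, where $E=(I_2,0,\dots,0)'$. The lag polynomial is $A(z)=I_2-\sum_jA_jz^j$, and $\operatorname{adj}A$ is its adjugate.

For a vector, matrix or polynomial, $\|\cdot\|$ is the Euclidean norm of all entries or coefficients. In particular $\|A\|^2=2+\|B\|^2$. For $D\in\mathbb R^{2\times n}$ and $W\succeq0$, write $\|D\|_W^2=\operatorname{tr}(DWD')$.

With $Y=(y_1,\dots,y_T)$, $Z=(Y_0,\dots,Y_{T-1})$ and $S=ZZ'$, the least squares estimator is $\hat B=YZ'S^{-1}$. Let $\hat{\boldsymbol\beta}=\operatorname{vec}\hat B$. The RLS estimator with diagonal regularizer $\Lambda\succeq0$ and center $\boldsymbol\beta_0$ is
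$$\hat{\boldsymbol\beta}^R=\hat{\boldsymbol\beta}+(S\otimes I_2+\Lambda)^{-1}\Lambda(\boldsymbol\beta_0-\hat{\boldsymbol\beta}).\tag{1}$$
Lag-adapted ridge is the case $\Lambda=\operatorname{diag}\{\lambda_1,\dots,\lambda_p\}\otimes I_4$.

**Assumptions.** Two conditions are maintained throughout.

**Assumption A.** The errors $u_t$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite.

**Assumption B.** The presample vector $Y_0$ is fixed and observed.

Under these assumptions $\hat B$ is the maximum likelihood estimator. I fix $\Sigma$ and allow competing estimators to use it, so the conclusions also apply when $\Sigma$ is unknown. Competitors may also use independent randomization, such as random cross-validation folds.

### 2.1 Finite-Sample Theory

The risk of an estimator $\tilde B$ is $\mathcal R(\tilde B,B)=\mathbb E_B\|\tilde B-B\|_*^2$, where $\|D\|_*^2$ is one of the following:

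- *in-sample loss:* $\sum_{t=0}^{T-1}\|\Sigma^{-1/2}DY_t\|^2$;
- *forecast loss:* $\|\Sigma^{-1/2}DY_T\|^2$;
- *coefficient loss:* $\|D\|^2$.

With fixed regressors, the James–Stein estimator would dominate least squares under the first loss. The second gives the excess mean squared error in forecasting $y_{T+1}$.

**Theorem 1.** *For every $p\ge1$ there is $T_0(p)$ such that the following holds for all $T\ge T_0(p)$, all $\Sigma$ and all $Y_0$. Consider in-sample loss or forecast loss, or coefficient loss if $p=1$. Then $\hat B$ has finite risk, and any estimator $\tilde B$ with*
$$\mathcal R(\tilde B,B)\le\mathcal R(\hat B,B)\qquad\text{for all }B\in\mathbb R^{2\times2p}$$
*satisfies $\|\tilde B-\hat B\|_*=0$ almost surely. In particular, least squares is admissible.*

*Proof.* See Section 6.3.

Applied to (1), the theorem answers the question posed in the introduction.

**Corollary 1.** *In the setting of Theorem 1, let $\Lambda$ and $\boldsymbol\beta_0$ be chosen from the data in any way. If the RLS forecast differs from the least squares forecast with positive probability, then its forecast risk is strictly larger at some $B$. The same holds for fitted values and in-sample risk.*

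The threshold $T_0(p)$ given by the proof grows exponentially in $p$ and is large even for $p=1$. I make no claim for smaller samples.

## 3 Stable Models

Theorem 1 leaves open the possibility that a ridge rule loses only at explosive parameter values, which many researchers would disregard. I therefore consider the set $\mathcal S$ of those $B$ for which all eigenvalues of $F$ lie in the open unit disc.

For $B\in\mathcal S$ let $\Gamma$ be the stationary covariance matrix of $Y_t$. In this section the loss is
$$\|D\|_*^2=\operatorname{tr}(\Sigma^{-1}D\Gamma D').\tag{2}$$
It is the excess one-step mean squared forecast error on an independent stationary copy of the process.

### 3.1 Second-Order Asymptotic Theory

Under (2) the risk of least squares is of order $T^{-1}$, and a bounded ridge penalty acts at order $T^{-2}$. For a sequence of estimators $\tilde B_T$, define
$$\Delta_T(B)=\mathcal R(\tilde B_T,B)-\mathcal R(\hat B,B),$$
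with positive and negative parts $\Delta_T^+$ and $\Delta_T^-$.

**Theorem 2.** *Let $p\ge1$, and suppose that $T^2\int_{\mathcal K}\Delta_T^+\,dB\to0$ for every compact $\mathcal K\subset\mathcal S$. Then, for every such $\mathcal K$,*
$$T^2\int_{\mathcal K}|\Delta_T|\,dB\to0\qquad\text{and}\qquad T^2\int_{\mathcal K}\mathbb E_B\|\tilde B_T-\hat B\|^2\,dB\to0.$$

*Proof.* See Section 6.4.

No smoothness or stochastic expansion is required of $\tilde B_T$. The theorem therefore covers cross-validation, out-of-sample validation and lag selection.

**Corollary 2.** *Let $\tilde B_T$ be the RLS estimator with a fixed center and a data-driven diagonal regularizer $\Lambda_T$. Suppose that $\int_{\mathcal K}\mathbb P_B(\|\Lambda_T\|>\epsilon)\,dB\not\to0$ for some $\epsilon>0$ and some compact $\mathcal K\subset\mathcal S$. Then*
$$\limsup_{T\to\infty}T^2\int_{\mathcal K'}\Delta_T^+\,dB>0$$
*for some compact $\mathcal K'\subset\mathcal S$.*

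*Proof.* See Section 6.4.

For comparison, $\Lambda_T=o_p(\sqrt T)$ is enough to preserve the first-order limit distribution (Ballarin, 2021, Theorem 2).

## 4 Geometry of Bivariate Lag Polynomials

Bounding the eigenvalues of $F$ amounts to bounding the coefficients of $\det A$. It does not bound $B$. The first result says that, at infinity, a set of models with bounded determinant has little more volume than a line, although it lies in $\mathbb R^{4p}$.

**Proposition 1.** *There is $C=C(p)$ such that, for all $M\ge1$,*
$$\int_{\{\|\det A\|\le M\}}\|A\|^{-5/4}\,dB\le CM^{2p}.$$

*Proof.* See Section 6.1.

Volume alone is not enough, because models that are far apart in Euclidean distance can be statistically close. When the determinant is bounded, statistical speed along a path is at least a constant times $\|\dot A\operatorname{adj}A\|$; see (6) below. This can be much smaller than $\|\dot A\|$. The second result says that a path still cannot go far, even if its length is discounted where $A$ is large.

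**Proposition 2.** *Let $M\ge2$, and let $A^{(s)}$, $s\in[0,1]$, be a piecewise $C^1$ path of bivariate lag polynomials of order at most $p$. Suppose that $\|A^{(0)}\|\le M$, that $\|\det A^{(s)}\|\le M$ for all $s$, and that*
$$\int_0^1\frac{\|\dot A^{(s)}\operatorname{adj}A^{(s)}\|}{\|A^{(s)}\|^{3/4}}\,ds\le M.$$
*Then $\|A^{(1)}\|\le C_0M^{\kappa}$, where $\kappa=5^{p+2}$ and $C_0=C_0(p)$.*

*Proof.* See Section 6.1.

The discount factor $\|A\|^{-3/4}$ is square integrable by Proposition 1. The discounted distance therefore yields compactly supported priors under which least squares is nearly Bayes.

## 5 Conclusion

I have shown that counting coefficients gives the wrong answer about shrinkage in bivariate VARs. A model with twelve lags has 48 coefficients, yet in long enough samples no estimator uniformly improves on its least squares fit or forecast. Ridge may still be very useful on the part of the parameter space that a researcher finds plausible. Its use then rests on prior information about the coefficients, since no tuning rule removes the trade-off.

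**Future Research.** The proofs of both propositions rely on there being exactly two series, and nothing is claimed here for larger systems. Within the bivariate model, three questions remain open: the smallest valid $T_0(p)$, admissibility under coefficient loss when $p\ge2$, and the effect of estimating an intercept.

## 6 Appendix

### 6.1 Lag Polynomial Geometry

All polynomials below have degree bounded in terms of $p$. Unless stated otherwise, constants in $C$, $\lesssim$ and $\asymp$ depend only on $p$. I use three consequences of compactness:

- $\|fg\|\asymp\|f\|\,\|g\|$ when $f$ is a scalar polynomial;
- $\|v'v\|\asymp\|v\|^2$ when $v$ is a real vector polynomial;
- $\|f\|$ is comparable to the supremum of $|f|$ over any fixed disc or interval.

*Proof of Proposition 1.* Write
$$A(z)\begin{pmatrix}1&1\\1&2\end{pmatrix}=\begin{pmatrix}a&b\\c&2d\end{pmatrix}.$$
The polynomials $a,b,c,d$ have constant term one, their other coefficients are linear coordinates for $B$, and $\det A=2ad-bc$.

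Fix $R\ge1$. Consider the pairs $(a,d)$ of such polynomials with norms at most $CR$. Let $f$ be the density on $\mathbb R^{2p}$ of the image of Lebesgue measure on these pairs under $(a,d)\mapsto ad$. For $0<\epsilon<1$, Young's convolution inequality gives
$$\operatorname{vol}\{\|A\|\le R,\ \|\det A\|\le M\}\lesssim\iint f(v)f(\tilde v)\,1\{\|2v-\tilde v\|\le M\}\,dv\,d\tilde v\lesssim M^{2p}\|f\|_{L^{2-\epsilon}}^2.\tag{3}$$

Write $a=\prod_i(1-\alpha_iz)$ and $d=\prod_j(1-\gamma_jz)$. Multiplication is at most $\binom{2p}{p}$-to-one. Its Jacobian is, up to sign, the Sylvester resultant $\prod_{i,j}(\alpha_i-\gamma_j)$. Hence
$$\int f^{2-\epsilon}\lesssim\int\prod_{i,j}|\alpha_i-\gamma_j|^{\epsilon-1}\,d(a,d).$$

Split the domain according to the numbers of real $\alpha_i$ and real $\gamma_j$. Use as coordinates the real values and one member of each conjugate pair. The Jacobian is a constant times $|V(\alpha)V(\gamma)|$, where $V$ is the Vandermonde product. By Cauchy's determinant formula, the new integrand is
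$$|V(\alpha)V(\gamma)|^{\epsilon}\,\Big|\det\Big(\frac1{\alpha_i-\gamma_j}\Big)\Big|^{1-\epsilon}\lesssim R^{p^2\epsilon}\sum_{\sigma}\prod_i|\alpha_i-\gamma_{\sigma(i)}|^{\epsilon-1},$$
where $\sigma$ runs over permutations. Here I used Landau's inequality, $\prod_i\max(1,|\alpha_i|)\le\|a\|\le CR$, and its analogue for $\gamma$.

Integrate over $\alpha$ first, with constants now depending on $\epsilon$. A real $\alpha_i$ contributes at most $CR^\epsilon$, uniformly in $\gamma$. A conjugate pair contributes at most $CR^{2\epsilon}$, by the Cauchy–Schwarz inequality in the plane.

Next, $\prod_j\max(1,|\gamma_j|)^{-1-\epsilon}$ is integrable, since a conjugate pair supplies the exponent $-2-2\epsilon$ in the plane. By Landau's and Markov's inequalities, the domain of $\gamma$ has measure at most $CR^{1+\epsilon}$.

Thus $\int f^{2-\epsilon}\le CR^{1+(p^2+p+1)\epsilon}$. For small $\epsilon=\epsilon(p)$, the volume in (3) is at most $CM^{2p}R^{9/8}$. Summing over dyadic values of $R$ proves the claim. □

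Proposition 2 requires a mean value inequality for rational functions. The difficulty is that their poles may move through every point at which one would like to evaluate them.

**Lemma 1.** *Let $P_s$ and $q_s\ne0$ be piecewise $C^1$ paths of scalar polynomials of degree at most $2p$. Define*
$$\rho(s,t)=\frac{\|P_tq_s-P_sq_t\|}{\|q_s\|\,\|q_t\|},\qquad \ell(s,t)=\int_s^t\frac{\|\dot P_rq_r-P_r\dot q_r\|}{\|q_r\|^2}\,dr.$$
*Then $\rho(s,t)\lesssim\ell(s,t)$ for $s\le t$.*

*Proof.* Put $f_s=P_s/q_s$. The identity
$$q_r(P_tq_s-P_sq_t)=q_s(P_tq_r-P_rq_t)+q_t(P_rq_s-P_sq_r)$$
gives the quasi-triangle inequality $\rho(s,t)\lesssim\rho(s,r)+\rho(r,t)$.

For an open disc $\Omega\subset\mathbb C$, let $\Omega/2$ be the concentric disc of half the radius. If $q_s$ has no zero in $\Omega$, the modulus of each of its linear factors varies by a factor of at most three on $\Omega/2$. Hence $|q_s|\asymp\|q_s\|$ there. If neither $q_s$ nor $q_t$ vanishes in $\Omega$, it follows that
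$$\rho(s,t)\asymp\sup_{\Omega/2}|f_t-f_s|,\tag{4}$$
with constants depending on $p$ and $\Omega$.

I prove the following claim by induction on $m$: *for every disc $\Omega$, if $q_r$ has at most $m$ zeros in $\Omega$ for all $r\in[s,t]$, then $\rho(s,t)\le C(p,m,\Omega)\,\ell(s,t)$.* Zeros are counted with multiplicity. The lemma is the case $m=2p$.

For $m=0$, integrate $\dot f_r$ pointwise on $\Omega/2$ and use (4).

For $m\ge1$, fix discs $\Omega_0,\Omega_1,\Omega_2$ with disjoint closures inside $\Omega$. For $i=1,2$, let $\mathcal T_i$ be the set of times in $[s,t]$ at which $q_r$ has $m$ zeros in $\overline\Omega_i$. These sets are compact and disjoint. On an open time interval that avoids $\mathcal T_i$, the induction hypothesis applies with $\Omega_i$. By continuity of $\rho$, its conclusion extends to the endpoints. This settles the case in which both sets are empty.

Otherwise, let $t_1$ be the first time in $\mathcal T_1\cup\mathcal T_2$. Given $t_j$ in one of the sets, let $t_{j+1}$ be the first later time in the other. Disjoint compact sets are a positive distance apart, so the sequence ends at some $t_k$. Each of the intervals $(s,t_1),(t_1,t_2),\dots,(t_k,t)$ avoids one of the sets, so $\rho\le C\ell$ for its endpoints.

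At every $t_j$, the disc $\Omega_0$ contains no zero. Applying (4) on $\Omega_0$, with the ordinary triangle inequality for the supremum, gives
$$\rho(t_1,t_k)\le C\sum_{j<k}\rho(t_j,t_{j+1})\le C\,\ell(t_1,t_k),$$
where $C$ does not depend on $k$. Two uses of the quasi-triangle inequality add the first and last intervals. □

*Proof of Proposition 2.* Let $P_s=A^{(s)\prime}A^{(s)}$ and $q_s=\operatorname{tr}P_s$, so that $\|q_s\|\asymp\|A^{(s)}\|^2$.

*Step 1: the ratio $P/q$ moves slowly.* Drop the index $s$ and put $\Theta=\dot A\operatorname{adj}A+(\dot A\operatorname{adj}A)'$. Then $(\det A)\dot P=A'\Theta A$.

Fix a real $z$ with $\det A(z)\neq0$, and take a singular value decomposition $A(z)=O_1\operatorname{diag}\{\sigma_1,\sigma_2\}O_2'$. Let $\theta_{ij}$ be the entries of $O_1'\Theta(z)O_1$. Direct calculation gives
$$O_2'(\dot Pq-P\dot q)(z)\,O_2=\pm\begin{pmatrix}\sigma_1\sigma_2(\theta_{11}-\theta_{22})&q(z)\theta_{12}\\ q(z)\theta_{12}&\sigma_1\sigma_2(\theta_{22}-\theta_{11})\end{pmatrix}.$$
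Here $\sigma_1\sigma_2\le q(z)$. Only finitely many $z$ are excluded, because $\det A(0)=1$. Taking suprema over $[-1,1]$ yields
$$\|\dot Pq-P\dot q\|\lesssim\|q\|\,\|\dot A\operatorname{adj}A\|.$$

*Step 2: comparison with intermediate levels.* Assume that $R=\|A^{(1)}\|\ge M$. For $r\in[M,R]$, let $s$ be the last time at which $\|A^{(s)}\|=r$. From then on the norm is at least $r$. Step 1 and Lemma 1, applied to each entry of $P$, give
$$\|P_sq_1-P_1q_s\|\lesssim r^2R^2\cdot Mr^{-5/4}.$$
Let $x$ be a real column polynomial of degree at most $p$ with $\|x\|\le1$. Multiplying by $x$ and using $\|P_1x\|\lesssim R\|A^{(1)}x\|$ gives
$$\|P_sx\|\lesssim r^2\big(R^{-1}\|A^{(1)}x\|+Mr^{-5/4}\big).$$
By the Cayley–Hamilton theorem,
$$q_s\,(A^{(s)}x)'(A^{(s)}x)=(P_sx)'(P_sx)+(\det A^{(s)})^2\,x'x,$$
so $r\|A^{(s)}x\|\lesssim\|P_sx\|+M$. The constant term of $A^{(s)}x$ is $x(0)$. Therefore
$$\|x(0)\|\lesssim rR^{-1}\|A^{(1)}x\|+Mr^{-1/4}\qquad\text{for all }r\in[M,R].\tag{5}$$

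*Step 3: iteration over coefficients.* Let $x=\sum_{i=0}^px_iz^i$ be the larger column of $\operatorname{adj}A^{(1)}$, scaled to norm one. Then $\|A^{(1)}x\|\le\sqrt2M/R\le\sqrt2$. Put
$$\delta_k=R^{-1}+\sum_{i<k}\|x_i\|,\qquad x^{[k]}=\sum_{i\ge k}x_iz^{i-k}.$$
Multiplication by $z^k$ preserves norms, so $\|A^{(1)}x^{[k]}\|\lesssim R\delta_k$.

Apply (5) to $x^{[k]}$ with $r=\max(M,\delta_k^{-4/5})$, which lies in $[M,R]$. Since $\delta_k\le p+2$, this gives $\|x_k\|\lesssim M\delta_k^{1/5}$, and hence $\delta_{k+1}\le CM\delta_k^{1/5}$. Starting from $\delta_0=R^{-1}$,
$$1\le\delta_{p+1}\le(CM)^{5/4}R^{-5^{-(p+1)}}.$$
This implies $R\le C_0M^\kappa$. □

### 6.2 Risk Inequalities

Replacing $y_t$ by $\Sigma^{-1/2}y_t$ acts on $B$ by a linear bijection and preserves stability. It also preserves all the losses except coefficient loss, which becomes another fixed positive definite quadratic form. I therefore take $\Sigma=I_2$. Multiplicative constants may now depend on $Y_0$ and on the original $\Sigma$.

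Define
$$G=\sum_{h=0}^{n-1}F^hEE'F'^h,$$
the conditional covariance matrix of $Y_{t+n}$ given the past at time $t$.

Let $\dot A$ be the derivative of $A$ in a direction $D\in\mathbb R^{2\times n}$. The coefficient of $z^k$ in the power series $\dot AA^{-1}$ is $-DF^{k-1}E$. So $\|D\|_G$ is the norm of this series truncated at degree $n$. Multiplying the series by $\det A$ gives $\dot A\operatorname{adj}A$, and multiplying it by $A$ gives $\dot A$. Both are polynomials of degree at most $n$. Hence
$$\|\dot A\operatorname{adj}A\|\le C\|\det A\|\,\|D\|_G,\qquad\|G^{-1}\|\le C\|A\|^2.\tag{6}$$

Let $\varrho$ be the larger of one and the spectral radius of $F$. In a Schur triangularization, any product containing $n$ strictly triangular factors vanishes. Therefore
$$\|F^h\|\le C_h\|A\|^{n-1}\varrho^h.\tag{7}$$

**Lemma 2.** *For $M\ge2$ there is a locally Lipschitz function $\theta_M:\{\|\det A\|<M\}\to[0,1]$ that equals one where $\|A\|\le M$, vanishes where $\|A\|>C_0M^\kappa$, and satisfies*
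$$\|\nabla\theta_M\|_{G^{-1}}^2\le CM^{-2}\|\det A\|^2\|A\|^{-3/2}\quad\text{almost everywhere.}$$

*Proof.* Consider piecewise $C^1$ paths in the open set $\{\|\det A\|<M\}$ that start in $\{\|A\|\le M\}$ and end at $B$. Let $d(B)\in[0,\infty]$ be the infimum, over these paths, of the integral in Proposition 2. Put $\theta_M=(1-d/M)^+$.

Proposition 2 gives the claim about the support. Appending a short segment to a path shows that $\theta_M$ is locally Lipschitz, with directional derivatives bounded by $M^{-1}\|A\|^{-3/4}\|\dot A\operatorname{adj}A\|$. Now use (6) and the duality of $\|\cdot\|_G$ and $\|\cdot\|_{G^{-1}}$. □

Put $X=\operatorname{tr}(GS^{-1})$, so that $S^{-1}\preceq XG^{-1}$. For stationary models, bounds like part (b) below are well known (Findley and Wei, 2002). Part (a) tracks the dependence on $B$ over the whole parameter space.

**Lemma 3.** *There is $T_1(p)$ such that, for $T\ge T_1$, the matrix $S$ is almost surely invertible and:*

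*(a) $\|X\|_{L^{16}}\le C\|A\|^{1/8}\varrho^{3n^2}$ for all $B$;*

*(b) $\|TX\|_{L^{16}}$ is bounded uniformly in $T$ and over any compact subset of $\mathcal S$.*

*Proof.* Let $k=8n^2$, $m\ge2k+n+1$ and $T>nm$. Put $W_j=G^{-1/2}Y_{jn}$ and $V=m^{-1}\sum_{j=1}^mW_jW_j'$. Given the past at time $(j-1)n$, the vector $W_j$ is Gaussian with identity covariance. Successive conditioning gives
$$\mathbb E\,e^{-x'Vx/2}\le(1+\|x\|^2/m)^{-m/2},\qquad x\in\mathbb R^n.$$
The right side decreases in $m$. Multiplying by $\|x\|^{2k}$ and integrating over $x$ shows that $V$ is almost surely invertible, and that
$$\mathbb E\big[(\det V)^{-1/2}(\operatorname{tr}V^{-1})^k\big]\le C(p).$$
Now $mX\le\operatorname{tr}V^{-1}$, and $(\det V)^{1/2}\le(\operatorname{tr}V)^{n/2}\le m^{-1}\sum_j\|W_j\|^n$. The Cauchy–Schwarz inequality yields
$$\mathbb E(mX)^{k/2}\le C\max_{j\le m}\big(\mathbb E\|W_j\|^n\big)^{1/2},$$
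where $k/2\ge16$.

For (a), take $m=2k+n+1\le3k$. By (6) and (7), $\|W_j\|_{L^n}\le C\|A\|^n\varrho^{nm}$, and the claim follows. For (b), take $m=\lfloor(T-1)/n\rfloor$. The moments of $W_j$ are bounded uniformly in $j$ on compact subsets of $\mathcal S$. □

Write $\partial_{il}=\partial/\partial B_{il}$. For an $n\times n$ matrix $V$, define the $2\times n$ matrix $w(V)$ on $\mathcal S$ by
$$w(V)_{ik}=\sum_{j,l}V_{lj}\,\partial_{il}\Gamma_{jk}.$$

**Lemma 4.** *Let $\omega$ be a Lipschitz function of $B$ with compact support. For the losses of Section 2.1, put $Q=2\nabla\omega\,S^{-1}$. For loss (2), let the support lie in $\mathcal S$ and put $Q=2\nabla\omega\,S^{-1}+\omega\,w(S^{-1})\Gamma^{-1}$.*

*Suppose that $\int\mathcal R(\hat B,B)\,\omega^2dB$ and $J(\omega)=\int\mathbb E_B\|Q\|_*^2\,dB$ are finite. Then every estimator $\tilde B$ satisfies*
$$\frac12\int\mathbb E_B\|\tilde B-\hat B\|_*^2\,\omega^2dB\le\int\big[\mathcal R(\tilde B,B)-\mathcal R(\hat B,B)\big]\omega^2dB+2J(\omega).$$

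*Proof.* One may assume that $\tilde B$ has finite integrated risk. With $D=\tilde B-\hat B$, the risk difference is
$$\mathbb E_B\|D\|_*^2+2\,\mathbb E_B\langle D,\hat B-B\rangle_*.$$
The density $f_B$ of the sample satisfies $(\hat B-B)f_B=(\nabla_Bf_B)S^{-1}$. Hold the data and any randomization fixed, and integrate by parts in $B$. This gives
$$\int\mathbb E_B\langle D,\hat B-B\rangle_*\,\omega^2dB=-\int\mathbb E_B\langle\omega D,Q\rangle_*\,dB.$$
Both integrals converge absolutely by the Cauchy–Schwarz inequality, which justifies the use of Fubini's theorem. Finally, $2\langle\omega D,Q\rangle_*\le\frac12\omega^2\|D\|_*^2+2\|Q\|_*^2$. □

### 6.3 Finite-Sample Theory

*Proof of Theorem 1.* I construct compactly supported Lipschitz functions $\omega_L$ that equal one on the unit ball and satisfy $J(\omega_L)\to0$ as $L\to\infty$.

An integer $N=N(p)\ge2$ will be chosen in Step 4. Let $T\ge T_0=\max(T_1,nN+n)$. Constants $C$ may depend on $N$ and $T$. **Exponents $c$ depend only on $p$, and not on $N$.** Both may change from line to line.

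*Step 1: comparison of the losses.* For $t\le T-n$, put
$$\zeta_t=\sum_{k=1}^n\|G^{-1/2}(Y_{t+k}-F^kY_t)\|.$$
Each vector in this sum is centered Gaussian with covariance at most $I_n$. So every moment of $\zeta_t$ is bounded uniformly in $B$. For any complex polynomial $g(z)=\sum_{k=0}^ng_kz^k$,
$$\Big\|S^{-1/2}\Big(\sum_kg_kY_{t+k}-g(F)Y_t\Big)\Big\|\le\|g\|X^{1/2}\zeta_t.\tag{8}$$
Also $\|S^{-1/2}Y_t\|\le1$ for $0\le t<T$.

Let $\chi$ be the characteristic polynomial of $F$. It is monic, with $\chi(F)=0$ and $\|\chi\|=\|\det A\|$. Taking $g=\chi$ and $t=T-n$ in (8) gives
$$\|S^{-1/2}Y_T\|\le C\|\det A\|\,(1+X^{1/2}\zeta_{T-n}).$$
If $p=1$, then $G\succeq I_2$, so $\|D\|^2\le X\|D\|_S^2$. Each loss in the theorem therefore satisfies
$$\|D\|_*^2\le H\|D\|_S^2,\qquad H=C\|\det A\|^2(1+X)(1+\zeta_{T-n})^2.\tag{9}$$
Since $\|\hat B-B\|_S^2\le\sum_t\|u_t\|^2$, Lemma 3(a) shows that the risk of $\hat B$ is locally bounded. Moreover,
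$$J(\omega)\le4\int\mathbb E_B\big[H\|\nabla\omega\|_{S^{-1}}^2\big]\,dB.$$

*Step 2: the priors.* Let $\eta:\mathbb R\to[0,1]$ be smooth, equal to one on $[-n,n]$ and zero outside $[-2n,2n]$. With $\tau_h=\operatorname{tr}F^h$, define
$$\eta_L(B)=\prod_{k=1}^n\eta\big(\tau_{Nk}/L^{Nk}\big).$$
Then $\eta_L=1$ if $\varrho\le L$.

Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $F$. On the support of $\eta_L$, the first $n$ power sums of the numbers $(\mu_i/L)^N$ are bounded. By Newton's identities these numbers are themselves bounded. Thus $\varrho\le CL$ and $\|\det A\|\le CL^n$ on that support.

Put $M=L^{5n^2}$ and $\omega_L=\eta_L\theta_M$. For large $L$, the support of $\eta_L$ lies in the domain of $\theta_M$. So $\omega_L$, extended by zero, is Lipschitz and equals one on the unit ball. It vanishes outside the compact set
$$\mathcal K_L=\operatorname{supp}\eta_L\cap\{\|A\|\le C_0M^\kappa\},$$
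on which $\|A\|\le CL^c$. By Step 1, $J(\omega_L)\le8(J_1+J_2)$, where
$$J_1=\int_{\mathcal K_L}\mathbb E_B\big[H\|\nabla\theta_M\|_{S^{-1}}^2\big]dB,\qquad J_2=\int_{\mathcal K_L}\mathbb E_B\big[H\|\nabla\eta_L\|_{S^{-1}}^2\big]dB.$$

*Step 3: large coefficients.* On $\mathcal K_L$, Lemma 3(a) and (9) give $\mathbb E_B[HX]\le CL^{2n+6n^2}\|A\|^{1/4}$. By Lemma 2 and Proposition 1,
$$J_1\le CM^{-2}L^{4n+6n^2}\int_{\{\|\det A\|\le CL^n\}}\|A\|^{-5/4}dB\le CL^{4n-3n^2}.$$
This tends to zero because $n\ge2$.

*Step 4: large roots.* The chain rule gives
$$\|\nabla\eta_L\|_{S^{-1}}\le C\sum_{h\in\{N,2N,\dots,nN\}}L^{-h}\|\nabla\tau_h\|_{S^{-1}},\qquad\nabla\tau_h=h(F^{h-1}E)'.$$
On $\mathcal K_L$, (6) and (7) give the crude bound
$$\|\nabla\tau_h\|_{S^{-1}}\le CL^{h+c}X^{1/2}.\tag{10}$$

A second bound holds away from repeated roots. Some such restriction is to be expected, since least squares can be inconsistent at repeated explosive roots (Phillips and Magdalinos, 2013). Let $\operatorname{disc}(B)$ be the discriminant of $\chi$, and suppose it is nonzero.

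For an eigenvalue $\mu$, choose right and left eigenvectors $x$ and $v$ with $v'x=1$. Put $\chi_\mu(z)=\chi(z)/(z-\mu)$, so that $\chi_\mu(F)=\chi_\mu(\mu)\,xv'$. Taking $g=\chi_\mu$ and $t=h$ in (8) gives
$$|\chi_\mu(\mu)|\,|v'Y_h|\,\|S^{-1/2}x\|\le CL^c(1+X^{1/2}\zeta_h).\tag{11}$$
The spectral decomposition of $F^{h-1}$ gives
$$\|\nabla\tau_h\|_{S^{-1}}\le h\sum_\mu|\mu|^{h-1}\|E'v\|\,\|S^{-1/2}x\|.$$

Discard the terms that vanish. For the others, set $\xi_\mu=v'Y_h/(|\mu|^{h-1}\|E'v\|)$. Now $v'Y_h$ equals $\mu^{h-1}v'Eu_1$ plus a term independent of $u_1$. So the real or the imaginary part of $\xi_\mu$ is Gaussian with variance at least $1/2$, and $\mathbb E|\xi_\mu|^{-1/2}\le C$.

Since $|\operatorname{disc}|=\prod_\mu|\chi_\mu(\mu)|$, one also has $|\chi_\mu(\mu)|^{-1}\le CL^c/|\operatorname{disc}|$. Combining this with (11),
$$\|\nabla\tau_h\|_{S^{-1}}\le\frac{CL^c(1+X^{1/2}\zeta_h)}{|\operatorname{disc}|}\sum_\mu|\xi_\mu|^{-1}.\tag{12}$$

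The discriminant is a nonzero polynomial in $B$, as one sees from diagonal models with distinct roots. Let $e$ be its degree and put $\vartheta=1/(4e)$. After a rotation of coordinates, it is a constant times a monic polynomial of degree $e$ in the first coordinate. Factoring that polynomial and using Hölder's inequality gives
$$\int_{\|B\|\le R}|\operatorname{disc}|^{-\vartheta}dB\le CR^{4p}\qquad(R\ge1).$$

Multiply (10), raised to the power $2-\vartheta$, by (12), raised to the power $\vartheta$. Apart from $\sum_\mu|\xi_\mu|^{-\vartheta}$, which is bounded in $L^2$, the random factors in this product and in $H$ are at most $C(1+X)^2(1+\zeta_{T-n})^2(1+\zeta_h)$. By Lemma 3(a), this variable has $L^2$ norm at most $CL^c$. Hence, on $\mathcal K_L$,
$$L^{-2h}\,\mathbb E_B\big[H\|\nabla\tau_h\|_{S^{-1}}^2\big]\le CL^{c-\vartheta h}|\operatorname{disc}|^{-\vartheta}.$$
Integrating gives $J_2\le CL^{c-\vartheta N}$. Neither $c$ nor $\vartheta$ depends on $N$, so one can choose $N>c/\vartheta$. Then $J_2\to0$.

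*Step 5: conclusion.* If $\tilde B$ is nowhere worse than $\hat B$, Lemma 4 gives
$$\int_{\|B\|\le1}\mathbb E_B\|\tilde B-\hat B\|_*^2\,dB\le4J(\omega_L)\to0.$$
So $\|\tilde B-\hat B\|_*=0$ almost surely under some $B$. The laws of the sample are mutually absolutely continuous, so this holds under every $B$. □

### 6.4 Second-Order Asymptotic Theory

Define
$$\pi(B)=\prod_{i\le j}(1-\mu_i\mu_j).$$
This is a polynomial in $B$, because it is symmetric in the eigenvalues of $F$. It is positive and bounded on $\mathcal S$, and it vanishes on the boundary of $\mathcal S$. It plays the role of the maximum likelihood prior of Hartigan (1998). The series in the next proof is familiar from the bias formula of Nicholls and Pope (1988).

**Lemma 5.** *On $\mathcal S$, $\;w(\Gamma^{-1})=-\nabla\log\pi$.*

*Proof.* Let $e_l$ be the standard basis vectors of $\mathbb R^n$, so that $\partial_{il}F=e_ie_l'$. Differentiating $\Gamma=F\Gamma F'+EE'$ gives
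$$\partial_{il}\Gamma=\sum_{h\ge0}F^h\big(e_ie_l'\Gamma F'+F\Gamma e_le_i'\big)F'^h.$$
The transpose of row $i$ of $w(\Gamma^{-1})$ is therefore
$$\sum_l(\partial_{il}\Gamma)\Gamma^{-1}e_l=\sum_{k\ge1}\big[(\operatorname{tr}F^k)F^{k-1}+F^{2k-1}\big]e_i.$$
On the other hand,
$$-\log\pi=\sum_{k\ge1}\frac{(\operatorname{tr}F^k)^2+\operatorname{tr}F^{2k}}{2k},\qquad\partial_{il}\operatorname{tr}F^k=k\,e_l'F^{k-1}e_i.$$
The series converge geometrically on compact subsets of $\mathcal S$, so termwise differentiation proves the claim. □

*Proof of Theorem 2.* Let $\phi$ be Lipschitz with compact support in $\mathcal S$, and take $\omega=\sqrt\pi\,\phi$ in Lemma 4. Its finiteness conditions hold by Lemma 3.

The law of large numbers and Lemma 3(b) give $TS^{-1}\to\Gamma^{-1}$ in $L^2$ for each $B$, with a bound that is uniform on the support. The matrix $Q$ is linear in $S^{-1}$ with bounded coefficients. By Lemma 5,
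$$TQ\to(2\nabla\omega-\omega\nabla\log\pi)\Gamma^{-1}=2\sqrt\pi\,\nabla\phi\,\Gamma^{-1}\quad\text{in }L^2.$$
By dominated convergence, $T^2J(\omega)\to4\mathcal E(\phi)$, where $\mathcal E(\phi)=\int\|\nabla\phi\|_{\Gamma^{-1}}^2\,\pi\,dB$. Lemma 4 and the hypothesis on $\Delta_T^+$ now yield
$$\limsup_{T\to\infty}T^2\int\Big(\tfrac12\mathbb E_B\|\tilde B_T-\hat B\|_\Gamma^2+\Delta_T^-\Big)\phi^2\pi\,dB\le8\,\mathcal E(\phi).\tag{13}$$

On a compact $\mathcal K\subset\mathcal S$, both $\pi$ and the eigenvalues of $\Gamma$ are bounded away from zero. By (13), it suffices to find functions $\phi$ that equal one on $\mathcal K$ and have arbitrarily small $\mathcal E(\phi)$.

On $\mathcal S$ one has $\|\det A\|\le2^n$ and $\Gamma\succeq G$. For $M>2^n$, Lemma 2 and Proposition 1 give
$$\int_{\mathcal S}\|\nabla\theta_M\|_{\Gamma^{-1}}^2\,\pi\,dB\le CM^{-2}.$$

It remains to cut off near the boundary of $\mathcal S$. For $0<\delta<1$, let $\psi_\delta$ be $\log(\pi/\delta^2)/\log(1/\delta)$, truncated to $[0,1]$. On $\mathcal S_M=\mathcal S\cap\{\|A\|\le C_0M^\kappa\}$, the gradient $\nabla\pi$ is bounded, and so is $\Gamma^{-1}$ by (6). Hence
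$$\int_{\mathcal S_M}\|\nabla\psi_\delta\|_{\Gamma^{-1}}^2\,\pi\,dB\le\frac{C_M}{\log^2(1/\delta)}\sum_{i,l}\int_{\mathcal S_M\cap\{\delta^2<\pi<\delta\}}|\partial_{il}\log\pi|\,dB\le\frac{C_M'}{\log(1/\delta)}.$$
For the last step, note that on each coordinate line the polynomial $\pi$ has a bounded number of monotone pieces. Each piece contributes at most $\log(1/\delta)$.

The function $\phi=\theta_M\psi_\delta$ has compact support in $\mathcal S$. It equals one on $\mathcal K$ for large $M$ and small $\delta$, and
$$\mathcal E(\phi)\le2CM^{-2}+\frac{2C_M'}{\log(1/\delta)}.$$
Let $\delta\to0$ and then $M\to\infty$. □

*Proof of Corollary 2.* Suppose the conclusion fails, so that Theorem 2 applies. Draw $B$ uniformly from $\mathcal K$, which has positive volume by hypothesis, and then draw the data. Under this joint law, $T(\hat{\boldsymbol\beta}^R-\hat{\boldsymbol\beta})\to0$ in probability and $S/T=O_p(1)$. By (1),
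$$\Lambda_T(\hat{\boldsymbol\beta}^R-\boldsymbol\beta_0)=(S\otimes I_2)(\hat{\boldsymbol\beta}-\hat{\boldsymbol\beta}^R)=o_p(1).$$
Also $\hat{\boldsymbol\beta}^R-\boldsymbol\beta_0$ converges in probability to $\operatorname{vec}B-\boldsymbol\beta_0$, whose coordinates are almost surely all nonzero. Since $\Lambda_T$ is diagonal, $\Lambda_T=o_p(1)$. This contradicts the hypothesis. □

## References

Ballarin, G. (2021). Ridge regularized estimation of VAR models for inference and sieve approximation. *arXiv:2105.00860*.

Baranchik, A. J. (1973). Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. *The Annals of Statistics*, 1:312–321.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *The Annals of Mathematical Statistics*, 22:22–42.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *The Annals of Mathematical Statistics*, 42:855–903.

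Brown, L. D. and Hwang, J. T. (1982). A unified admissibility proof. In *Statistical Decision Theory and Related Topics III*, volume 1. Academic Press.

Findley, D. F. and Wei, C.-Z. (2002). AIC, overfitting principles, and the boundedness of moments of inverse matrices for vector autoregressions and related models. *Journal of Multivariate Analysis*, 83:415–450.

Ghosh, J. K. and Sinha, B. K. (1981). A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. *The Annals of Statistics*, 9:1334–1338.

González-Casasús, O. and Schorfheide, F. (2026). Misspecification-robust shrinkage and selection for VAR forecasts and IRFs. *arXiv:2502.03693*.

Hansen, B. E. (2014). Asymptotic moments of autoregressive estimators with a near unit root and minimax risk. *Advances in Econometrics*, 33:3–21.

Hansen, B. E. (2016). Efficient shrinkage in parametric models. *Journal of Econometrics*, 190:115–132.

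Hartigan, J. A. (1998). The maximum likelihood prior. *The Annals of Statistics*, 26:2083–2103.

Hoerl, A. E. and Kennard, R. W. (1970). Ridge regression: Biased estimation for nonorthogonal problems. *Technometrics*, 12:55–67.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium*, 1:361–379.

Kilian, L. (1998). Small-sample confidence intervals for impulse response functions. *The Review of Economics and Statistics*, 80:218–230.

Levit, B. Ya. (1980). On asymptotic minimax estimates of the second order. *Theory of Probability and Its Applications*, 25.

Nicholls, D. F. and Pope, A. L. (1988). Bias in the estimation of multivariate autoregressions. *Australian Journal of Statistics*, 30A:296–309.

Oda, H. and Komaki, F. (2020). Shrinkage priors on complex-valued circular-symmetric autoregressive processes. *arXiv:2004.02389*.

Phillips, P. C. B. and Magdalinos, T. (2013). Inconsistent VAR regression with common explosive roots. *Econometric Theory*, 29:808–837.

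Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proceedings of the Third Berkeley Symposium*, 1:197–206.

Strawderman, W. E. (1978). Minimax adaptive generalized ridge regression estimators. *Journal of the American Statistical Association*, 73:623–627.

Tanaka, F. and Komaki, F. (2008). A superharmonic prior for the autoregressive process of the second order. *Journal of Time Series Analysis*, 29:444–452.

Woodroofe, M. (1989). Very weak expansions for sequentially designed experiments: Linear models. *The Annals of Statistics*, 17:1087–1102.
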